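# Random-shift stochastic gradient descent introduces a negative friction that can destabilize flat solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent (SGD) is thought to select flat solutions because fluctuations in the sharp directions of the loss push it along the valley of minima. We ask what friction these fluctuations exert. We study the continuous-time random-shift model of Yang, Tang and Tu, whose noise covariance is proportional to the squared Hessian, in straight periodic valleys with quadratic walls. The sharp directions form $n$ identical blocks, and $n\to\infty$ with $n$ times the noise level held fixed. The induced friction is negative: it equals minus the Wasserstein metric of the cloud of fluctuations. This gives an explicit noise threshold, which we prove is sharp. Below it, the steady state concentrates on critical points of the effective loss for every shape of the valley floor. Above it, there is a floor for which the effective loss has a single local minimum and the steady state does not concentrate there. In a level, statistically homogeneous valley with many independent curvatures, all solutions are unstable just beyond the threshold. In a twisted valley of equally flat solutions, SGD starts to travel spontaneously, at a speed that we compute exactly. If the squared Hessian in the limiting equations is replaced by a power $\gamma\ge0$, limit cycles are possible exactly when $\gamma>1$.

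---

The minima of an overparameterized neural network form extended valleys, and the flatter ones often generalize better [1]. Much of the theory of SGD therefore concerns slow motion along a valley. Noise keeps the sharp directions fluctuating, and averaging over the fluctuations leaves a force on the flat directions [2,3]. This reduction has been made rigorous for weak noise in a fixed dimension [4–6]. When the force is a gradient, its potential acts as an effective loss, and SGD is expected to settle at one of its minima.

Two ways of failing to settle are well known. The averaged force may not be a gradient, and can then drive cycles [4,5,7]. Alternatively, a finite learning rate $\eta$ destabilizes curvatures near $2/\eta$ [8,9]. The upper bound on the noise found by Yang, Tang and Tu [3] is of the second kind, and it recedes to infinity as $\eta\to0$.

Eliminated variables, however, produce a friction as well as a force, because they take time to adjust. In thermal equilibrium this friction is nonnegative [10] and coincides with a Wasserstein metric [11]. In active or driven media it can be negative [12,13]. To find its sign for SGD, we use the random-shift model of Ref. [3]. Each minibatch loss is $L(\theta-\mu)$, expanded to first order in an isotropic random shift $\mu$ of variance $2\sigma$. In continuous time the dynamics is the Itô equation
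$$
d\theta=-\nabla L\,dt+\sqrt{2\Delta}\,H(\theta)\,dW,\qquad H=\nabla^2L,\qquad \Delta=\eta\sigma. \tag{1}
$$
Here the averaged force is a gradient and there is no step size, so neither known mechanism operates. We address two questions: (1) what friction the sharp directions exert; (2) up to what noise level SGD can be relied on to minimize its effective loss.

*The random-shift model with many sharp directions.* Let $x$ lie on the torus $\mathbb T^m=(\mathbb R/2\pi\mathbb Z)^m$, let $y_1,\dots,y_n\in\mathbb R^d$, and set
$$
L(x,y)=U(x)+\frac12\sum_{i=1}^n y_i^\top\Lambda(x)\,y_i. \tag{2}
$$
The floor $U$ and the positive definite matrix $\Lambda$ are arbitrary smooth functions. Apart from periodicity, the two-dimensional landscapes of Ref. [3] are the case $m=d=n=1$. Repeated blocks occur, for example, in a linear readout with $n$ outputs and squared loss. Coordinates on which $L$ does not depend can be added freely, since they feel neither drift nor noise.

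We fix $\delta=n\Delta>0$ and let $n$ grow. The noise per direction is then weak, while the total excess loss stays finite. A *steady state* is any invariant probability measure of Eq. (1), with probabilities $P_{\rm ss}$ and averages $\langle\cdot\rangle_{\rm ss}$. Steady states exist for large $n$, and our statements hold for all of them.

Write $Q=\sum_i y_iy_i^\top$, $\Lambda_u=\sum_a u_a\partial_a\Lambda$, and $\mathcal LB=\Lambda B+B\Lambda$ for symmetric $B$. The vector $\operatorname{tr}(B\nabla\Lambda)$ has components $\operatorname{tr}(B\,\partial_a\Lambda)$. The pair $(x,Q)$ is a closed diffusion. Up to terms of order $1/n$, its generator is that of the equations
$$
\dot x=v\equiv-\nabla U-\tfrac12\operatorname{tr}(Q\nabla\Lambda),\qquad \dot Q=-\mathcal LQ+2\delta\Lambda^2 \tag{3}
$$
(see Sec. IA of the Supplementary Materials, SM). On finite time intervals, Eq. (3) also holds without repeated blocks (Sec. IB). Equations of this type are familiar from moment closures [9] and high-dimensional limits of SGD [14]. Our concern is their long-time behavior and the steady states of Eq. (1).

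At fixed $x$, $Q$ relaxes to $\delta\Lambda$. Sharper directions thus fluctuate more, as in the inverse variance-flatness relation [15]. In terms of the lag $R=Q-\delta\Lambda$, Eq. (3) becomes
$$
v=-\nabla L_{\rm eff}-\tfrac12\operatorname{tr}(R\nabla\Lambda),\qquad \dot R=-\mathcal LR-\delta\Lambda_v,\qquad L_{\rm eff}\equiv U+\frac\delta4\operatorname{tr}\Lambda^2. \tag{4}
$$
The effective loss $L_{\rm eff}$ is the potential of the averaged force. For the quartic landscape of Ref. [3], it reproduces the transition at $\Delta=-\varepsilon/\lambda_1$. The *rest points* of Eq. (4) are the critical points of $L_{\rm eff}$, with $R=0$.

*SGD noise introduces a negative friction.* For slow motion, Eq. (4) suggests $R\approx-\delta\mathcal L^{-1}\Lambda_v$. This adds a force $+\delta g\,v$, where the matrix $g(x)$ is defined by
$$
u^\top g\,u=\tfrac12\operatorname{tr}\big(\Lambda_u\,\mathcal L^{-1}\Lambda_u\big)\ge0. \tag{5}
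$$
The total friction, and the noise level at which it first vanishes in some direction, are
$$
G(x)=I-\delta g(x),\qquad \delta_c=\frac1{\max_x\|g(x)\|}, \tag{6}
$$
where $\|\cdot\|$ is the operator norm. We assume that $\Lambda$ is not constant, so that $\delta_c<\infty$.

**Proposition 1.** *Let $\delta<\delta_c$, and choose $U$ so that $L_{\rm eff}=\epsilon V$ for a fixed smooth $V$. Start Eq. (4) with $R=0$. On bounded intervals of $t$, the path $x(t/\epsilon)$ is within $O(\sqrt\epsilon)$ of the solution of*
$$
G(x)\,\dot x=-\nabla V(x) \tag{7}
$$
*with the same initial point.*

Equation (5) is the Bures-Wasserstein metric [16]. Hence $\delta\,dx^\top g\,dx$ is the squared Wasserstein distance between the Gaussian clouds $\mathcal N(0,\Delta\Lambda)^{\otimes n}$ at $x$ and $x+dx$. The friction induced by SGD is therefore the equilibrium expression of Ref. [11] with its sign reversed.

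The mechanism is simple. When $x$ moves toward a flatter region, the cloud shrinks with a delay. It is then wider than it would be at rest, so it pushes harder in the direction of motion. The effective loss falls at least as fast as under the gradient flow of the weak-noise theory, which is recovered as $\delta\to0$.

For $d=1$, with flatness $F=\lambda^{-1/2}$, the threshold is
$$
n\Delta_c=\big(\max_x|\nabla F^{-1}|^2\big)^{-1}.
$$
It is set by how quickly the flatness varies along the valley.

*A sharp upper bound for the SGD noise.* Although $\delta_c$ was obtained from slow motion, it governs the full nonlinear dynamics. Recall that a Morse function is one whose critical points are all nondegenerate.

**Theorem 2.** *Fix $\Lambda$ and $\delta$, and let $n\to\infty$.*

*(a) Suppose $\delta<\delta_c$. For every $U$, every trajectory of Eq. (3) approaches the set of rest points, and*
$$
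\big\langle|v|^2+\operatorname{tr}R^2+|\nabla L_{\rm eff}|^2\big\rangle_{\rm ss}=O(1/n).
$$
*If $L_{\rm eff}$ is Morse, then $x$ lies outside any fixed neighborhood of its local minima with steady-state probability $O(\ln n/n)$.*

*(b) Suppose $\delta>\delta_c$. There is a smooth $U$ such that $L_{\rm eff}$ is Morse with exactly one local minimum, the corresponding rest point is linearly unstable, and Eq. (3) has a stable limit cycle. A fixed neighborhood of that rest point in $(x,Q)$ space has steady-state probability $O(\ln n/n)$, and*
$$
\liminf_{n\to\infty}\,\langle L_{\rm eff}\rangle_{\rm ss}>\min L_{\rm eff}.
$$

Behind this result is a min-max structure. Define
$$
\mathcal F=U+\tfrac12\operatorname{tr}(Q\Lambda)-\frac{\operatorname{tr}Q^2}{4\delta}=L_{\rm eff}-\frac{\operatorname{tr}R^2}{4\delta}. \tag{8}
$$
Equation (3) reads $\dot x=-\nabla_x\mathcal F$ and $\dot Q=2\delta\mathcal L\nabla_Q\mathcal F$. The flat variables descend $\mathcal F$, the fluctuations ascend it, and $L_{\rm eff}=\max_Q\mathcal F$. Reversing the sign of the $R^2$ term gives a Lyapunov function up to $\delta_c$, a device borrowed from circuit theory [17]. Beyond $\delta_c$ we construct a Hopf bifurcation. The proof is in Secs. IIA–D.

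*The fate of flat solutions in degenerate valleys.* Theorem 2(b) uses a specially chosen floor. The instability also occurs when the floor is level.

**Theorem 3.** *Let $U=0$.*

*(a) A nondegenerate local minimum $x_*$ of $\operatorname{tr}\Lambda^2$ gives a linearly stable rest point for every $\delta>0$ if and only if the matrix $\big[\operatorname{tr}(\Lambda\,\partial_a\partial_b\Lambda)\big]_{ab}$ is positive semidefinite at $x_*$.*

*(b) Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, where the $\lambda_j$ are independent copies of a smooth nonconstant random function $\lambda$. Assume that its law is translation invariant, and that $1/\lambda$ and $\|\lambda\|_{C^3}$ have deterministic bounds. Put*
$$
\bar g=\mathbb E\big[\nabla\lambda\,\nabla\lambda^\top/(4\lambda)\big],
$$
*and fix $\bar\delta=d\delta$. Almost surely, the following holds for all large $d$.*

- *If $\bar\delta\|\bar g\|<1$, then $\delta<\delta_c$.*
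- *If $\bar\delta\|\bar g\|>1$, then every rest point is linearly unstable. As $n\to\infty$, SGD leaves a fixed neighborhood of each one in mean time $O(\ln n)$. If the rest points are finite in number, then $\langle|v|^2\rangle_{\rm ss}\ge c/\ln n$ for some $c>0$.*

In a disordered valley the flattening forces of different directions largely cancel, whereas their frictions share a sign and add up. This is why the threshold is reached there without any tuning.

*Spontaneous motion among equally flat solutions.* For one landscape we can determine the steady-state speed exactly on both sides of the threshold. Take $m=1$, $d=2$ and $U=0$. Let $\Lambda(x)$ have fixed eigenvalues $\lambda_+>\lambda_->0$, with eigenvectors rotated through the angle $x$. All solutions in this twisted valley have the same loss and the same Hessian spectrum, so $L_{\rm eff}$ is constant.

**Theorem 4.** *In the twisted valley,*
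$$
\delta_c=\frac{\lambda_++\lambda_-}{(\lambda_+-\lambda_-)^2}.
$$
*For every $\delta>0$, in the steady state,*
$$
v^2\longrightarrow\lambda_+\lambda_-\max\Big\{\frac{\delta}{\delta_c}-1,\;0\Big\}\qquad(n\to\infty), \tag{9}
$$
*in probability and in mean.*

SGD thus undergoes a continuous transition to a phase in which it travels along the valley, in either direction. In Eq. (3), both traveling states remain stable if the valley is unwrapped and given a small constant slope (Sec. IIF). One of them then climbs the training loss forever.

*The effects of the noise-curvature relation.* For a noise covariance proportional to $H^\gamma$, the natural analogue of Eq. (3) has $2\delta\Lambda^\gamma$ in place of $2\delta\Lambda^2$. The averaged force favors flatness for every $\gamma\ge0$, in line with the robustness expected in Ref. [3]. Stability does depend on the exponent.

**Proposition 5.** *Consider Eq. (3) with this replacement. If $0\le\gamma\le1$, then for all $U$ and $\delta$, every trajectory with positive definite $Q(0)$ approaches the set of rest points. If $\gamma>1$, then for every nonconstant $\Lambda$ and all large $\delta$, some $U$ produces a stable limit cycle.*

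*Discussions.* The fluctuations that supply the flatness regularization in the random-shift model also reduce the friction along the valley. Moderate noise therefore speeds up the approach to a flat solution. Beyond $\delta_c$, the same effect can make the solution unstable while it remains the minimum of the effective loss. For the limiting equations, the dividing exponent is $\gamma=1$. Recent layerwise measurements find $\gamma\approx1$ for squared loss and $\gamma>1$ for cross-entropy [18], which suggests where to look for the effect.

Our proofs cover continuous time, straight valleys with quadratic walls, and many sharp directions. We make no claim about discrete SGD, trained networks, or a single sharp direction. Theorem 2(b) does not identify where the steady state concentrates, and we treat $\delta=\delta_c$ only for the twisted valley.

## References

1. S. Hochreiter and J. Schmidhuber, Neural Comput. **9**, 1 (1997).
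2. M. Wei and D. J. Schwab, *How noise affects the Hessian spectrum in overparameterized neural networks*, arXiv:1910.00195.
3. N. Yang, C. Tang, and Y. Tu, *Stochastic gradient descent introduces an effective landscape-dependent regularization favoring flat solutions*, arXiv:2206.01246.
4. A. Damian, T. Ma, and J. D. Lee, *Label noise SGD provably prefers flat global minimizers*, arXiv:2106.06530.
5. Z. Li, T. Wang, and S. Arora, *What happens after SGD reaches zero loss?*, arXiv:2110.06914.
6. A. Shalova, A. Schlichting, and M. Peletier, *Singular-limit analysis of gradient descent with noise injection*, arXiv:2404.12293.
7. P. Chaudhari and S. Soatto, *Stochastic gradient descent performs variational inference, converges to limit cycles for deep networks*, arXiv:1710.11029.
8. A. Damian, E. Nichani, and J. D. Lee, *Self-stabilization*, arXiv:2209.15594.
9. C. Schmid and J. M. Murray, *Stochastic learning flow*, arXiv:2611.00473.
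10. D. A. Sivak and G. E. Crooks, Phys. Rev. Lett. **108**, 190602 (2012).
11. A. Zhong and M. R. DeWeese, *Beyond linear response: equivalence between thermodynamic geometry and optimal transport*, arXiv:2404.01286.
12. J.-H. Pei and C. Maes, *The induced friction on a probe moving in a nonequilibrium medium*, arXiv:2407.09989.
13. A. Beyen, F. Casini, and C. Maes, *A Rayleigh criterion for mechanical instability*, arXiv:2605.06543.
14. G. Ben Arous, R. Gheissari, and A. Jagannath, *High-dimensional limit theorems for SGD*, arXiv:2206.04030.
15. Y. Feng and Y. Tu, Proc. Natl. Acad. Sci. USA **118**, e2015617118 (2021).
16. R. Bhatia, T. Jain, and Y. Lim, Expo. Math. **37**, 165 (2019).
17. R. K. Brayton and J. K. Moser, Quart. Appl. Math. **22**, 1 (1964).
18. Y. Zhang, N. Yang, and Y. Tu, *On the superlinear relationship between SGD noise covariance and loss landscape curvature*, arXiv:2602.05600.
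19. Y. Kifer, Israel J. Math. **40**, 74 (1981); J.-C. Fort and G. Pagès, SIAM J. Control Optim. **37**, 1456 (1999).
20. A. Kelley, J. Differential Equations **3**, 546 (1967).
21. Yu. A. Kuznetsov, *Elements of Applied Bifurcation Theory* (Springer), Chaps. 3 and 5.
22. R. S. Palais, Proc. Amer. Math. Soc. **11**, 274 (1960).
23. F. W. Wilson, Trans. Amer. Math. Soc. **139**, 413 (1969).

---

# SUPPLEMENTARY MATERIALS

Throughout, $z=(x,Q)$, and $c,C$ are positive constants independent of $n$ that may change from line to line. We regard Eq. (3) as a flow on all pairs with $Q$ symmetric. The flow is complete, because $x$ lies on a torus and the $Q$ equation is affine with bounded coefficients.

## I. Supplementary materials on the model

### A. Derivation of the closed equations and the steady-state identity

The Hessian of Eq. (2) has the following nonzero blocks:

- the $xx$ block $K=\nabla^2U+\frac12\operatorname{tr}(Q\nabla^2\Lambda)$;
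- the $x_ay_i$ blocks $\partial_a\Lambda\,y_i$;
- the diagonal $y_iy_i$ blocks $\Lambda$.

By Itô's formula, $x$ has drift $v$, and $Q$ has drift
$$
-\mathcal LQ+2\delta\Lambda^2+2\Delta\sum_a\partial_a\Lambda\,Q\,\partial_a\Lambda .
$$
For a function $f(x,Q)$, put $u=\nabla_xf$ and $B=\nabla_Qf$. Then $\nabla_\theta f=(u,2By_1,\dots,2By_n)$, so
$$
\Gamma(f)\equiv|H\nabla_\theta f|^2=\big|Ku+2\operatorname{tr}(BQ\nabla\Lambda)\big|^2+\operatorname{tr}\big[(\Lambda_u+2\Lambda B)\,Q\,(\Lambda_u+2\Lambda B)^\top\big]. \tag{S1}
$$
The quadratic variation of $f$ is $2\Delta\Gamma(f)\,dt$. The generator therefore acts on such functions as
$$
\mathcal A=\mathcal A_0+\Delta\mathcal A_1,\qquad \mathcal A\,\varphi(f)=\varphi'(f)\,\mathcal Af+\Delta\,\varphi''(f)\,\Gamma(f). \tag{S2}
$$
Here $\mathcal A_0$ is differentiation along Eq. (3). The second-order operator $\mathcal A_1$ does not depend on $n$, and its coefficients are $O(1+|Q|^2)$.

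Let $q=\operatorname{tr}Q=|y|^2$. Since $\Lambda$ is uniformly positive definite, $\mathcal Aq\le-cq+C+C\Delta q$. Also $\Gamma(q)\le C(q+q^2)$. For large $n$ it follows that
$$
\mathcal A(1+q)^8\le-c(1+q)^8+C.
$$
This excludes explosion and gives $\mathbb E(1+q_t)^8\le e^{-ct}(1+q_0)^8+C$. Steady states exist by the Krylov-Bogoliubov argument. Truncating and letting $t\to\infty$ shows that each of them satisfies $\langle(1+q)^8\rangle_{\rm ss}\le C$.

Now let $f$ be a $C^2$ function that is $O(1+|Q|^2)$ together with its first two derivatives. In a steady state its Itô martingale is square integrable, and hence
$$
\langle\mathcal Af\rangle_{\rm ss}=0,\qquad |\langle\mathcal A_0f\rangle_{\rm ss}|\le C_f/n. \tag{S3}
$$
The steady-state laws of $z$ are tight. Any limit point $\pi$ satisfies $\int\mathcal A_0f\,d\pi=0$ for smooth compactly supported $f$. Applying this to $f$ composed with the flow shows that $\pi$ is invariant under Eq. (3).

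### B. The limiting equations without repeated blocks

Take $n=1$, so that $\delta=\Delta$, and let $d$ be arbitrary. Suppose that $d\Delta$, $\|U\|_{C^2}$, $|y(0)|$, and the operator norms of $\Lambda$ and its first two derivatives are at most $C_0$. Let $(\bar x,\bar Q)$ solve Eq. (3) from the deterministic initial point $(x(0),y(0)y(0)^\top)$. We claim that, for $0<\rho\le1$,
$$
\Pr\Big(\sup_{t\le t_1}|x-\bar x|\ge\rho\Big)\le C\Delta/\rho^2, \tag{S4}
$$
where $C$ depends only on $C_0$, $m$ and $t_1$.

Lift $x$ and $\bar x$ to $\mathbb R^m$. With $W_y$ the $y$ components of $W$, let
$$
d\bar y=-\Lambda(\bar x)\bar y\,dt+\sqrt{2\Delta}\,\Lambda(\bar x)\,dW_y,\qquad \bar y(0)=y(0).
$$
This process is Gaussian, with $\mathbb E\,\bar y\bar y^\top=\bar Q$, $\mathbb E|\bar y|^2\le C$, and covariance at most $C\Delta I$. By the Gaussian Poincaré inequality, the vector $\zeta=\operatorname{tr}[(\bar y\bar y^\top-\bar Q)\nabla\Lambda(\bar x)]$ satisfies $\mathbb E|\zeta|^2\le C\Delta$.

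Moreover, $|\bar y|^2$ is at most a constant plus a martingale with second moment $O(\Delta)$. By Doob's inequality, $|\bar y|$ reaches a suitable constant $C_1$ before $t_1$ with probability $O(\Delta)$.

Put $D=|x-\bar x|^2+|y-\bar y|^2$, and stop when $D=\rho^2$ or $|\bar y|=C_1$. Until then, the drifts of $(x,y)$ and $(\bar x,\bar y)$ differ by at most $C\sqrt D+|\zeta|$. The Itô term in $dD$ is at most
$$
C\Delta+2\Delta\|\Lambda(x)-\Lambda(\bar x)\|_F^2\le C\Delta+C(d\Delta)D.
$$
So $D$ has drift at most $C(D+\Delta+|\zeta|^2)$. Gronwall's inequality bounds the stopped expectation of $D$ by $C\Delta$, and Markov's inequality gives Eq. (S4).

## II. Supplementary materials on the analytical results

### A. The Lyapunov function and the friction law

Put $r^2=\operatorname{tr}(R\,\mathcal LR)/(2\delta)$, which is comparable to $\operatorname{tr}R^2$. Equation (4) gives
$$
\frac{d}{dt}L_{\rm eff}=-|v|^2-\tfrac12\operatorname{tr}(R\Lambda_v),\qquad \frac{d}{dt}\frac{\operatorname{tr}R^2}{4\delta}=-r^2-\tfrac12\operatorname{tr}(R\Lambda_v). \tag{S5}
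$$
The operator $\mathcal L$ is self-adjoint and positive, so the Cauchy-Schwarz inequality yields
$$
|\operatorname{tr}(R\Lambda_v)|\le2r\sqrt{\delta\,v^\top gv}\le\sqrt{\delta/\delta_c}\,\big(r^2+|v|^2\big).
$$
Adding the two identities in Eq. (S5), we find that $E=L_{\rm eff}+\operatorname{tr}R^2/(4\delta)$ obeys
$$
\dot E\le-\big(1-\sqrt{\delta/\delta_c}\big)\big(|v|^2+r^2\big). \tag{S6}
$$
Subtracting them gives $\dot{\mathcal F}=r^2-|v|^2$. By Eq. (S3), for every $\delta$,
$$
\langle|v|^2\rangle_{\rm ss}=\langle r^2\rangle_{\rm ss}+O(1/n). \tag{S7}
$$

*Proof of Proposition 1.* Initially $E-\inf E\le C\epsilon$. Equation (S6) therefore gives $|R|\le C\sqrt\epsilon$ at all times, and $\int_0^\infty(|v|^2+|R|^2)\,dt\le C\epsilon$.

Substituting $R=-\mathcal L^{-1}(\dot R+\delta\Lambda_v)$ into $v$ gives the exact relation
$$
\dot x=-\epsilon\,G^{-1}\nabla V+\tfrac12G^{-1}\operatorname{tr}\big(\dot R\,\mathcal L^{-1}\nabla\Lambda\big).
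$$
After integration by parts, the time integral of the last term is at most $C\sup|R|+C\int|v||R|\,dt=O(\sqrt\epsilon)$. Rescaling time and applying Gronwall's inequality proves the claim. ∎

### B. Linearization at a rest point

Let $E_k$ be an orthonormal eigenbasis of $\mathcal L$ at the rest point, with eigenvalues $\nu_k>0$. Define
$$
h_k=\sqrt{\delta/2}\,\operatorname{tr}(E_k\nabla\Lambda)\in\mathbb R^m,\qquad A=\nabla^2L_{\rm eff}.
$$
Then $A=K+\sum_kh_kh_k^\top$ and $\delta g=\sum_kh_kh_k^\top/\nu_k$. Perturbations $(\xi,\tilde Q)$ obey
$$
\dot\xi=-K\xi-\tfrac12\operatorname{tr}(\tilde Q\nabla\Lambda),\qquad \dot{\tilde Q}=-\mathcal L(\tilde Q-\delta\Lambda_\xi). \tag{S8}
$$
By the Schur complement formula, the characteristic polynomial is $\det M(s)\prod_k(s+\nu_k)$, where
$$
M(s)=sI+K+\sum_k\frac{\nu_k\,h_kh_k^\top}{s+\nu_k}=A+s\Big(I-\sum_k\frac{h_kh_k^\top}{s+\nu_k}\Big). \tag{S9}
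$$
For real $s\ge0$ this matrix is symmetric, and for large $s$ it is positive definite. Continuity gives the following.

**Instability test.** *If $M(s_0)$ has a negative eigenvalue for some $s_0\ge0$, then the linearization has a real eigenvalue larger than $s_0$.*

### C. Escape from unstable rest points

Estimates of the following kind are classical when the noise excites the unstable directions [19]. Our noise can be degenerate, so we give a direct proof.

**Lemma.** *Suppose that the linearization at a rest point $z_*$ has an eigenvalue with positive real part. Let $\mathcal B_\rho$ be the open ball of radius $\rho$ about $z_*$. For each sufficiently small $\rho$, the mean exit time from $\mathcal B_\rho$ is $O(\ln n)$, and*
$$
P_{\rm ss}(\mathcal B_\rho)\le C\ln n\;P_{\rm ss}\big(\overline{\mathcal B}_{2\rho}\setminus\mathcal B_\rho\big). \tag{S10}
$$

*Proof.* Split $z-z_*=z^u+z^{cs}$ into its unstable and center-stable components. By the center-stable manifold theorem [20], there is a locally invariant $C^3$ graph $z^u=\Psi(z^{cs})$ with $\Psi(0)=0$ and $D\Psi(0)=0$.

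Put $w=z^u-\Psi(z^{cs})$. Since $\mathcal A_0w$ vanishes where $w=0$, we can write $\mathcal A_0w=N(z)w$. Here $N$ is continuous, and $N(z_*)$ is the unstable part of the linearization. Choose linear coordinates $w_j$ in which $w\cdot N(z_*)w\ge c|w|^2$. Near $z_*$,
$$
\mathcal A|w|^2\ge c|w|^2-C\Delta|w|+2\Delta\sum_j\Gamma(w_j).
$$

We claim that $\sum_j\Gamma(w_j)>0$ at $z_*$. Take a complex left eigenvector $u\cdot\xi+\operatorname{tr}(B\tilde Q)$ of Eq. (S8) whose eigenvalue $s$ has positive real part. It is a linear combination of the differentials of the $w_j$ at $z_*$, and it satisfies
$$
sB=-\tfrac12\Lambda_u-\mathcal LB,\qquad su=-Ku+\delta\operatorname{tr}\big((\mathcal LB)\nabla\Lambda\big).
$$
Suppose that every $\Gamma(w_j)$ vanishes at $z_*$. Since $Q=\delta\Lambda$ is positive definite, Eq. (S1) and linearity give
$$
\Lambda_u+2\Lambda B=0,\qquad Ku+2\operatorname{tr}(BQ\nabla\Lambda)=0.
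$$
The symmetric part of the first relation is $\Lambda_u=-\mathcal LB$. Hence $(s+\frac12\mathcal L)B=0$, and so $B=0$. Then $Ku=0$ and $su=0$, so $u=0$ as well. This contradiction proves the claim.

On a fixed neighborhood of $z_*$ we thus have
$$
\mathcal A|w|^2\ge c_1(|w|^2+\Delta),\qquad \Gamma(|w|^2)\le C_1|w|^2.
$$
Fix $\kappa\ge\max(2,2C_1/c_1)$, and let $\phi=\ln(|w|^2+\kappa\Delta)$. By Eq. (S2),
$$
\mathcal A\phi\ge\frac{(c_1-C_1/\kappa)|w|^2+c_1\Delta}{|w|^2+\kappa\Delta}\ge\frac{c_1}\kappa. \tag{S11}
$$
Also $|\phi|\le C\ln n$ and $\Delta\Gamma(\phi)\le C$. Dynkin's formula now bounds the mean exit time.

Finally, take a smooth cutoff $\chi\ge0$ that equals $1$ on $\mathcal B_\rho$ and is supported in $\mathcal B_{2\rho}$. Then $\mathcal A(\chi\phi)$ is at least $c_1/\kappa$ on $\mathcal B_\rho$, at least $-C\ln n$ on the annulus, and zero elsewhere. Its steady-state average vanishes, which proves Eq. (S10). ∎

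### D. Derivation of the sharp threshold

#### 1. Below the threshold

For $\delta<\delta_c$, the function $E$ has compact sublevel sets and satisfies Eq. (S6). LaSalle's principle shows that trajectories approach the rest points. Equation (S3) with $f=E$ gives $\langle|v|^2+r^2\rangle_{\rm ss}=O(1/n)$, and Eq. (4) then gives the same bound for $|\nabla L_{\rm eff}|^2$.

If $L_{\rm eff}$ is Morse, there are finitely many rest points. Outside small balls around them, $|v|^2+r^2\ge c$, so that region has probability $O(1/n)$. At a critical point that is not a local minimum, $M(0)=A$ has a negative eigenvalue. The instability test and Eq. (S10) show that its ball has probability $O(\ln n/n)$. This proves Theorem 2(a). ∎

#### 2. Above the threshold: the spectrum

For $\delta>\delta_c$, choose $x_*$ at which $G$ has a negative eigenvalue. The quantities $h_k$ and $\nu_k$ at $x_*$ do not depend on $U$. The matrix
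$$
G_\omega=I-\sum_k\frac{\nu_k\,h_kh_k^\top}{\nu_k^2+\omega^2}
$$
equals $G$ at $\omega=0$ and tends to $I$ as $\omega\to\infty$. Fix $\omega>0$ at which its smallest eigenvalue is zero, and let $e$ be a real unit null vector. In particular, $h_k\cdot e\ne0$ for some $k$.

Near $x_*$, with $\xi=x-x_*$, we prescribe
$$
L_{\rm eff}=\tfrac12\xi^\top A_\epsilon\xi+\tfrac14k_4(e\cdot\xi)^4,\qquad
A_\epsilon=\sum_k\frac{\omega^2h_kh_k^\top}{\nu_k^2+\omega^2}+(I-ee^\top)-\epsilon\,ee^\top. \tag{S12}
$$
The matrix $A_\epsilon$ is positive definite for small $\epsilon$. Substitution into Eq. (S9) gives
$$
M(s)=sG_\omega+(I-ee^\top)-\epsilon\,ee^\top+(s^2+\omega^2)\sum_k\frac{\nu_k\,h_kh_k^\top}{(\nu_k^2+\omega^2)(s+\nu_k)}. \tag{S13}
$$

Set $\epsilon=0$. Then $M(\pm i\omega)e=0$, and we show that there are no other roots with $\operatorname{Re}s\ge0$. Suppose that $M(s)\xi=0$ with $\xi\ne0$. By conjugation we may assume $\operatorname{Im}s\ge0$. Multiplying by $\xi^*$ gives
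$$
\alpha_1s+\alpha_2+(s^2+\omega^2)Z=0,\qquad Z=\sum_k\frac{p_k}{s+\nu_k},
$$
where
$$
\alpha_1=\xi^*G_\omega\xi\ge0,\qquad \alpha_2=\xi^*(I-ee^\top)\xi\ge0,\qquad p_k=\frac{\nu_k|h_k\cdot\xi|^2}{\nu_k^2+\omega^2}\ge0.
$$
If all $p_k$ vanished, taking real parts would give $\alpha_2=0$. Then $\xi$ would be parallel to $e$, contradicting $h_k\cdot e\ne0$. Therefore $Z\ne0$ and $\arg Z\in(-\pi/2,0]$, with $\arg Z<0$ when $\operatorname{Im}s>0$.

If $s\ne i\omega$, then $s^2+\omega^2$ is nonzero with argument in $[0,\pi]$, and this argument is zero when $s$ is real. So $(s^2+\omega^2)Z$ is nonzero with argument in $(-\pi/2,\pi)$. It cannot equal $-\alpha_1s-\alpha_2$, which lies in the closed third quadrant. Hence $s=i\omega$. Then $\alpha_2=0$, so the kernel is spanned by $e$.

Since $M$ is complex symmetric, $e^\top$ spans the left kernel. With the $p_k$ evaluated at $\xi=e$, put
$$
\Omega=e^\top M'(i\omega)e=2i\omega\sum_k\frac{p_k}{i\omega+\nu_k},\qquad \operatorname{Re}\Omega=\sum_k\frac{2\omega^2p_k}{\nu_k^2+\omega^2}>0.
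$$
The eigenvalue $i\omega$ is therefore simple. Its derivative with respect to $\epsilon$ is $1/\Omega$, which has positive real part.

#### 3. Above the threshold: the limit cycle

At $\epsilon=0$, the right and left eigenvectors of Eq. (S8) for $s=i\omega$ are
$$
\big(e,\;\delta(s+\mathcal L)^{-1}\mathcal L\Lambda_e\big),\qquad \big(e,\;-\tfrac12(s+\mathcal L)^{-1}\Lambda_e\big),
$$
and their pairing is $\Omega$. The constant $k_4$ enters Eq. (3) only through the cubic term $-k_4(e\cdot\xi)^3e$ in $\dot x$. In the complex mode amplitude $\zeta$, we have $e\cdot\xi=\zeta+\bar\zeta$ to first order. The coefficient of $\zeta|\zeta|^2$ in the normal form is thus $c_0-3k_4/\Omega$, with $c_0$ independent of $k_4$. Fix $k_4$ so large that its real part is negative.

We use the Hopf theorem in the following form [21]. Suppose that a simple pair of eigenvalues crosses into the right half-plane with positive speed at $\epsilon=0$, all other eigenvalues have negative real part, and the cubic coefficient has negative real part. Then for small $\epsilon$, the flow near the rest point is topologically equivalent to the product of
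$$
\dot\zeta=(\epsilon+i)\zeta-|\zeta|^2\zeta
$$
with a linear contraction.

For small $\epsilon>0$ we obtain an asymptotically stable cycle $\mathcal C$. It bounds an asymptotically stable invariant closed disc $\mathcal D$ that contains the rest point $z_*$. Every point of $\mathcal D\setminus\{z_*\}$ is attracted to $\mathcal C$.

It remains to extend Eq. (S12) to the torus. The Morse function $f_0=\sum_a(1-\cos\xi_a)$ has exactly one local minimum. By the Morse lemma, the polynomial in Eq. (S12) with $\epsilon=0$ equals $f_0\circ\psi$ near $x_*$, for an orientation-preserving local diffeomorphism $\psi$ fixing $x_*$. Such a germ extends to a diffeomorphism of the whole manifold [22]. With a fixed cutoff $\chi$ equal to $1$ near $x_*$, set
$$
L_{\rm eff}=f_0\circ\psi-\tfrac12\epsilon\,\chi(x)\,(e\cdot\xi)^2,\qquad U=L_{\rm eff}-\frac\delta4\operatorname{tr}\Lambda^2.
$$
For small $\epsilon$, this $L_{\rm eff}$ is Morse, and $x_*$ is its only local minimum.

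#### 4. Above the threshold: the steady state

We use Wilson's theorem [23]. On the basin of a compact asymptotically stable invariant set of a smooth flow, there is a smooth function $V\ge0$ with compact sublevel sets that vanishes exactly on the set and has $\mathcal A_0V<0$ elsewhere.

Take a compact subset of the basin that is disjoint from the attracting set. Compose $V$ with a smooth nondecreasing function that has positive derivative on the values taken on this subset and is eventually constant. Extend the result $f$ by that constant. Then $\mathcal A_0f\le0$ everywhere, and $\mathcal A_0f\le-c$ on the subset. By Eq. (S3), the subset has probability $O(1/n)$.

For small $\rho$, the closed annulus in Eq. (S10) is covered by the two open sets $\operatorname{basin}(\mathcal D)\setminus\mathcal D$ and $\operatorname{basin}(\mathcal C)\setminus\mathcal C$. It is therefore a union of two compact subsets of this kind, and has probability $O(1/n)$. The Lemma gives $P_{\rm ss}(\mathcal B_\rho)=O(\ln n/n)$.

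Suppose that $\langle L_{\rm eff}\rangle_{\rm ss}\to\min L_{\rm eff}$ along a subsequence. A limit point $\pi$ is then an invariant measure supported on $\{x=x_*\}$. On a trajectory with $x\equiv x_*$, the lag $R$ decays to zero. So $\pi$ is the point mass at $z_*$, contradicting the previous bound. This proves Theorem 2(b). ∎

### E. Stability in degenerate valleys

*Proof of Theorem 3(a).* For $U=0$ we have $K=\frac\delta2\operatorname{tr}(\Lambda\nabla^2\Lambda)$. Suppose that $K\succeq0$. For $\operatorname{Re}s\ge0$ and $\xi\ne0$,
$$
\operatorname{Re}\,\xi^*M(s)\xi\ge\xi^*K\xi+\sum_k\operatorname{Re}\Big(\frac{\nu_k}{s+\nu_k}\Big)|h_k\cdot\xi|^2>0,
$$
because all the weights are positive and $K+\sum_kh_kh_k^\top=A\succ0$. The rest point is therefore linearly stable.

Conversely, suppose that $u^\top Ku<0$ for a unit vector $u$. We have
$$
\frac{u^\top M(s)u}{\delta}=\frac s\delta+\frac{u^\top Ku}{\delta}+\sum_k\frac{\nu_k}{s+\nu_k}\frac{(h_k\cdot u)^2}{\delta},
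$$
and the last two terms do not depend on $\delta$. Choose $s$ large enough to make their sum negative, and then take $\delta$ large. The instability test applies. ∎

*Proof of Theorem 3(b).* For diagonal $\Lambda$,
$$
g=\sum_j\frac{\nabla\lambda_j\nabla\lambda_j^\top}{4\lambda_j},\qquad
M(s)=\frac{\bar\delta}{4d}\sum_j\nabla^2(\lambda_j^2)+s\Big(I-\frac{\bar\delta}{2d}\sum_j\frac{\nabla\lambda_j\nabla\lambda_j^\top}{s+2\lambda_j}\Big).
$$
For fixed $s\ge0$, the summands are uniformly bounded and uniformly Lipschitz in $x$. The strong law of large numbers therefore holds uniformly on the torus. In particular $\delta g\to\bar\delta\bar g$ uniformly, which proves the first statement.

Translation invariance gives $\mathbb E\,\nabla^2(\lambda^2)=0$. Hence, uniformly in $x$,
$$
M(s)\to s\Big(I-\frac{\bar\delta}2\,\mathbb E\frac{\nabla\lambda\nabla\lambda^\top}{s+2\lambda}\Big).
$$
If $\bar\delta\|\bar g\|>1$, this limit has a negative eigenvalue for a small fixed $s>0$. For large $d$, the instability test then applies at every rest point, and the Lemma gives the exit time.

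If the rest points are finite in number, sum Eq. (S10) over small disjoint balls around them. The complement of the balls must then have probability at least $c/\ln n$. On that complement $|v|^2+r^2\ge c$, so Eq. (S7) gives $\langle|v|^2\rangle_{\rm ss}\ge c/\ln n$. ∎

### F. Solution of the twisted valley

Put $a=(\lambda_++\lambda_-)/2$ and $b=(\lambda_+-\lambda_-)/2$. Then
$$
\Lambda=aI+bS,\qquad S=\begin{pmatrix}\cos2x&\sin2x\\ \sin2x&-\cos2x\end{pmatrix}.
$$
With $T=\frac12S'$, we have $T'=-2S$, $S^2=T^2=I$ and $ST+TS=0$. Thus $\Lambda'=2bT$ and $\mathcal LT=2aT$. This gives $g=2b^2/a$, and hence the stated value of $\delta_c$. For $\delta<\delta_c$, Eq. (9) follows from Theorem 2(a). Assume from now on that $\delta\ge\delta_c$.

Write $R=r_0I+r_1S+r_2T$, so that $v=-2br_2$. Equation (4) becomes
$$
\dot r_0=-2(ar_0+br_1),\qquad \dot r_1=-2(br_0+ar_1)-\frac{v^2}b,\qquad \dot v=4bv\,[r_1+b(\delta-\delta_c)].
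$$
Define
$$
p_0=r_0-\frac{b^2}{a}(\delta-\delta_c),\qquad p_1=r_1+b(\delta-\delta_c),\qquad \beta=\lambda_+\lambda_-\Big(\frac\delta{\delta_c}-1\Big).
$$
Then
$$
\dot p_0=-2(ap_0+bp_1),\qquad \dot p_1=-2(bp_0+ap_1)-\frac{v^2-\beta}{b},\qquad \dot v=4bvp_1. \tag{S14}
$$
This system has a Lyapunov function of Lotka-Volterra type,
$$
Y=\tfrac12|p|^2+\frac{v^2-\beta\ln v^2}{8b^2},\qquad \dot Y=-2(ap_0^2+2bp_0p_1+ap_1^2)\le-2\lambda_-|p|^2.
$$

If $\beta=0$, the logarithm is absent, and LaSalle's principle shows that all trajectories tend to $p=v=0$. Every limit point $\pi$ of the steady states is then carried by $\{v=0\}$.

If $\beta>0$, the same principle shows that trajectories with $v\ne0$ tend to the traveling states $p=0$, $v=\pm\sqrt\beta$. Those with $v=0$ tend to the rest state $R=0$. Thus $\pi$, projected onto $(p,v)$, is carried by these three points.

To exclude the rest state, take $\phi=\ln(v^2+\kappa\Delta)$. At each rest point, $dv$ is a left eigenvector with eigenvalue $4b^2(\delta-\delta_c)>0$, and $\{v=0\}$ is invariant. The argument for Eq. (S11) therefore applies with $w=v$. For large fixed $\kappa$, it gives $\mathcal A\phi\ge c$ near the compact circle of rest points.

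Globally,
$$
\mathcal A\phi=\frac{8bp_1v^2+2\Delta\,v\,\mathcal A_1v}{v^2+\kappa\Delta}+\frac{2\Delta(\kappa\Delta-v^2)}{(v^2+\kappa\Delta)^2}\,\Gamma(v).
$$
This is $O(1+|Q|^3)$ uniformly in $n$. On $\{v\ne0\}$ it converges locally uniformly to $8bp_1$, which vanishes at the traveling states. Using the moment bound of Sec. IA, along the subsequence that defines $\pi$ we obtain
$$
0=\liminf\,\langle\mathcal A\phi\rangle_{\rm ss}\ge c\,\pi(R=0).
$$
Hence $v^2=\beta$ almost surely under every limit point. This gives convergence in probability, and the moment bound gives convergence in mean. Theorem 4 follows. ∎

For the remark on tilted valleys, linearize Eq. (S14) at a traveling state, with velocity perturbation $\tilde v$. The form $\frac12|p|^2+\tilde v^2/(4b^2)$ has derivative at most $-2\lambda_-|p|^2$, and $p\equiv0$ forces $\tilde v=0$. All eigenvalues therefore have negative real part. A small constant slope of $U$ perturbs the autonomous equations for $(r_0,r_1,r_2)$ smoothly. Both traveling states persist, remain stable, and keep velocities of opposite sign.

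### G. Other noise-curvature exponents

*Proof of Proposition 5.* Here $\dot Q=-\mathcal LR$, with $R=Q-\delta\Lambda^{\gamma-1}$. Since $\Lambda$ is bounded and uniformly positive definite, variation of constants keeps $Q$ in a compact set of positive definite matrices.

For $0\le\gamma<1$, let $\psi'(q)=(\delta/q)^{1/(1-\gamma)}$, and define
$$
\mathcal F_\gamma=U+\tfrac12\operatorname{tr}(Q\Lambda)-\tfrac12\operatorname{tr}\psi(Q).
$$
Let $(\lambda_i,e_i)$ and $(q_j,f_j)$ be orthonormal eigenpairs of $\Lambda$ and $Q$. Then
$$
\dot{\mathcal F}_\gamma=-|v|^2+\sum_{i,j}(e_i\cdot f_j)^2\,\lambda_i\,\big(\lambda_i-\psi'(q_j)\big)\big(\delta\lambda_i^{\gamma-1}-q_j\big).
$$
The last two factors have opposite signs and vanish together. So $\dot{\mathcal F}_\gamma\le0$, with equality only when $v=0$ and $R=0$. LaSalle's principle applies.

For $\gamma=1$ we have $\dot R=-\mathcal LR$. The function $U+\frac\delta2\operatorname{tr}\Lambda+C\operatorname{tr}R^2$ has derivative
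$$
-|v|^2-\tfrac12\operatorname{tr}(R\Lambda_v)-2C\operatorname{tr}(R\,\mathcal LR).
$$
For large $C$ this is negative definite in $(v,R)$, and LaSalle's principle applies again.

For $\gamma>1$, the effective loss is $U+\frac{\delta}{2\gamma}\operatorname{tr}\Lambda^\gamma$. Choose the $E_k$ proportional to $e_ie_j^\top+e_je_i^\top$. The derivative of $\Lambda\mapsto\Lambda^{\gamma-1}$ is diagonal in this basis. Its entries are the divided differences of $\lambda^{\gamma-1}$, which are positive. Equation (S9) therefore holds with each $h_kh_k^\top$ multiplied by a positive factor independent of $\delta$.

At a point where $\nabla\Lambda\ne0$, the resulting matrix $I-\sum_kh_kh_k^\top/\nu_k$ has a negative eigenvalue for all large $\delta$. The construction in Secs. IID2 and IID3 uses only this fact, the form of Eq. (S9), and the freedom to choose $U$. It therefore yields a stable limit cycle. ∎
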